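# ON THE RECOVERY OF THE SCALE MATRIX FROM THE MEAN OF THE MOORE-PENROSE INVERSE OF A WISHART MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be a real $p\times p$ Wishart matrix with $n<p-1$ degrees of freedom and a positive definite scale matrix $\Sigma$. It is shown that the mean of the Moore-Penrose inverse of $W$ determines $\Sigma$ if and only if $n=1$. With $h=\min(n,p-n)$, a positive definite matrix with distinct eigenvalues, of which the $h$ largest sum to less than half of the trace, is the mean for at least $\binom{p-1}{h-1}$ scale matrices. On the other hand, the eigenvalues of the mean, listed along the principal components of $\Sigma$, always form a unimodal sequence. In particular, a spherical mean forces $\Sigma$ to have at most two distinct eigenvalues.

## 1. Introduction.

Only real matrices are considered. Let $W=XX'\sim W_p(\Sigma,n)$, where the $n$ columns of $X$ are independent $N_p(0,\Sigma)$ vectors and $\Sigma$ is positive definite, written $\Sigma>0$. It is supposed throughout that $p>n+1$. Then $W$ is singular, and its Moore-Penrose inverse $W^+=X(X'X)^{-2}X'$ has a finite mean, which will be denoted
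$$M(\Sigma)=E[W^+].$$

In discriminant analysis and in the Growth Curve model, $W^+$ is used as a substitute for $W^{-1}$ (see [3]). In the non-singular case the mean of $W^{-1}$, when finite, is a known multiple of $\Sigma^{-1}$. Hence it determines $\Sigma$, and every positive definite matrix occurs as a mean. It is natural to ask what remains of this for $W^+$. Can the bias be undone, i.e., can $\Sigma$ be recovered from $M(\Sigma)$? If not, what does $M(\Sigma)$ reveal about $\Sigma$?

Earlier work concerns the evaluation of the mean for a given $\Sigma$. Cook and Forzani [2] proved that
$$M(I_p)=\frac{n}{p(p-n-1)}I_p \tag{1.1}$$
and gave approximations for other $\Sigma$. Imori and von Rosen [3] bounded $M(\Sigma)$ from above and below by multiples of $\Sigma$. For complex matrices, Marzetta, Tucci and Simon [4] expressed $E[\operatorname{tr}W^+]$ as a ratio of determinants. Bodnar and Parolya [1] showed that if $p/n\to c>1$ and the spectrum of $\Sigma$ stays away from zero and infinity, then weighted traces of $W^+$ behave like those of a multiple of $\Sigma(I_p+v\Sigma)^{-2}$, for a scalar $v>0$. The function $\sigma/(1+v\sigma)^2$ first rises and then falls, which suggested the results below. However, an approximation cannot decide whether two means are equal, and we are not aware of any earlier study of the equation $M(\Sigma)=A$.

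In this article all results are exact and concern fixed $n$ and $p$. The map $M$ is one-to-one only for $n=1$, and in that case its range is found (Theorem 3.4). A lower bound for the number of solutions of $M(\Sigma)=A$ is given when $A$ has distinct eigenvalues (Theorem 3.3). For instance, if $p=100$ and $n=20$, almost every $\Sigma$ with condition number below $4$ shares its mean with more than $10^{20}$ other scale matrices. In the positive direction, the rising and falling pattern holds for every $\Sigma$ (Theorem 3.1), so an eigenspace of $M(\Sigma)$ never contains more than two eigenspaces of $\Sigma$.

As in [2], invariance will be used repeatedly. For orthogonal $\Gamma$ and $c>0$,
$$M(c\,\Gamma\Sigma\Gamma')=c^{-1}\Gamma M(\Sigma)\Gamma'. \tag{1.2}$$
Sign changes and permutations show that if $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$, then $M(\Sigma)=\operatorname{diag}(m_1,\dots,m_p)$, and that $\sigma_i=\sigma_j$ implies $m_i=m_j$. Thus, for any $\Sigma$, $m_i$ will denote the eigenvalue of $M(\Sigma)$ on the eigenspace of $\Sigma$ belonging to $\sigma_i$.

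## 2. Preparation.

Four lemmas are collected in this section. The ordered eigenvalues of a symmetric matrix $A$ are written $\lambda_1(A)\ge\dots\ge\lambda_p(A)$. Scalar integrals without limits are over $(0,\infty)$. Put
$$a_j(s)=\frac1{1+\sigma_js},\qquad q_j(s)=1-a_j(s),\qquad w(s)=s^{(n-1)/2}\prod_{j=1}^pa_j(s)^{1/2}.$$
Since $p\ge n+2$, $w(s)=O(s^{-3/2})$ as $s\to\infty$. Moreover, $e_r$ is the $r$th elementary symmetric function of $\sigma_1,\dots,\sigma_p$, with $e_0=1$ and $e_r=0$ for $r<0$. Superscripts, as in $e_r^{(ij)}$, indicate omitted variables.

The first lemma is our tool for calculations. Its proof writes a reciprocal determinant as a Gaussian integral over two vectors. This is the device by which Recher, Kieburg, Guhr and Zirnbauer [6] obtained a twofold integral for the eigenvalue density of a real Wishart matrix.

**LEMMA 2.1.** *For every $i$, $m_i=\sum_{j\ne i}c_{ij}$, where*
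$$c_{ij}=c_{ji}=\frac18\,\sigma_i\sigma_j\,e_{n-1}^{(ij)}\iint|s-t|\,w(s)w(t)\,a_j(s)a_i(t)\,ds\,dt>0. \tag{2.3}$$
*If $n=1$, then also*
$$m_i=\frac14\int q_i(s)w(s)\,ds,\qquad \operatorname{tr}M(\Sigma)=\frac12\int w(s)\,ds. \tag{2.4}$$

*Proof.* Integration by parts gives $\int\{\operatorname{sgn}(s-t)w(s)+|s-t|w'(s)\}\,ds=-tw(0)$. Multiply by $a_i(t)w(t)$ and integrate over $t$. By symmetry, the factor $\operatorname{sgn}(s-t)a_i(t)$ can be replaced by
$$\tfrac12\operatorname{sgn}(s-t)\{a_i(t)-a_i(s)\}=|s-t|\,a_i(t)\,q_i(s)/(2s).$$
Since $2sw'(s)/w(s)=n-1-\sum_jq_j(s)$, it follows that
$$\iint|s-t|\,w(s)w(t)\,\frac{a_i(t)}{s}\Big\{\sum_{j\ne i}q_j(s)-n+1\Big\}\,ds\,dt=2w(0)\int ta_i(t)w(t)\,dt. \tag{2.5}$$

Let $\Sigma$ be diagonal and write $S=X'X=\sum_j\sigma_jg_jg_j'$ with independent $g_j\sim N_n(0,I_n)$. Then $m_i=\sigma_iE[g_i'S^{-2}g_i]$. If $n=1$, the relations $S^{-1}=\frac12\int e^{-sS/2}ds$ and $S^{-2}=\frac14\int se^{-sS/2}ds$ yield (2.4). As $w(0)=1$, (2.5) turns (2.4) into the first statement.

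Now let $n\ge2$, so that $w(0)=0$. Put $S_i=S-\sigma_ig_ig_i'$. The adjugate matrices satisfy $g_i'\operatorname{adj}(S)=g_i'\operatorname{adj}(S_i)$, and for $U$: $n\times2$,
$$(2\pi)^{-n}\int UU'e^{-\operatorname{tr}\{U'SU\}/2}\,dU=2S^{-1}/\det S.$$
Hence,
$$m_i=\frac{\sigma_i}{2}(2\pi)^{-n}\int E\big[g_i'\operatorname{adj}(S_i)UU'g_i\,e^{-\operatorname{tr}\{U'SU\}/2}\big]\,dU. \tag{2.6}$$
Fubini's theorem applies because, by the Cauchy-Schwarz inequality, the absolute integral over $U$ is at most a constant times $(g_i'S^{-3}g_i\,g_i'S^{-1}g_i)^{1/2}\le\sigma_i^{-1}\operatorname{tr}S^{-1}$.

By rotation invariance, the expectation in (2.6) can be calculated for $UU'=\operatorname{diag}(s,t,0,\dots,0)$. The exponential then contributes the factor $\prod_j\{a_j(s)a_j(t)\}^{1/2}$ and changes the dispersion of $g_j$ into $\operatorname{diag}(a_j(s),a_j(t),1,\dots,1)$. Under the new distribution,
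$$E[g_i'\operatorname{adj}(S_i)UU'g_i]=sa_i(s)E[\operatorname{adj}(S_i)_{11}]+ta_i(t)E[\operatorname{adj}(S_i)_{22}].$$
For a matrix with independent centred entries, the mean of the squared determinant is the permanent of the variances. Therefore, the Cauchy-Binet formula gives
$$E[\operatorname{adj}(S_i)_{22}]=(n-2)!\sum_J\sigma_J\sum_{j\in J}a_j(s),\qquad \sigma_J=\prod_{j\in J}\sigma_j,$$
where $J$ runs over the sets of $n-1$ indices different from $i$. The entry $(1,1)$ has $t$ in place of $s$.

For symmetric functions of the eigenvalues $s,t$ of $U'U$, the measure $(2\pi)^{-n}dU$ becomes
$$\frac{1}{8(n-2)!}\,|s-t|\,(st)^{(n-3)/2}\,ds\,dt$$
(see, e.g., [5, Section 3.2]). Thus,
$$m_i=\frac{\sigma_i}8\iint|s-t|\,w(s)w(t)\,\frac{a_i(t)}s\sum_J\sigma_J\sum_{j\in J}a_j(s)\,ds\,dt.$$
According to (2.5), $\sum_{j\in J}a_j(s)$ can be replaced by $\sum_{j\notin J\cup\{i\}}q_j(s)$. Since $q_j(s)/s=\sigma_ja_j(s)$, the lemma is established. □

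The integrals in (2.3) converge locally uniformly when the $\sigma_j$ have positive real parts, so the $m_i$ are real analytic in $\sigma_1,\dots,\sigma_p$. The next lemma describes the effect of one large gap in the spectrum, uniformly in all other gaps.

**LEMMA 2.2.** *Let $\sigma_1\ge\dots\ge\sigma_p$ and $L_j=1+\log(\sigma_j/\sigma_{j+1})$. Let $\theta_j$ equal $0$, $1/2$ or $1$ according as $j<n$, $j=n$ or $j>n$. There is a constant $C$, depending only on $n$ and $p$, such that*
$$\Big|\frac{m_1+\dots+m_j}{\operatorname{tr}M(\Sigma)}-\theta_j\Big|\le\frac C{L_j},\qquad j\in\{1,\dots,p-1\}.$$

*Proof.* The symbol $\lesssim$ will hide factors which depend only on $n$ and $p$. For $k\in\{n-1,n+1\}$, put
$$H_k=\prod_{j\le k}q_j^{1/2}\prod_{j>k}a_j^{1/2},\qquad G_{k,i}=\int q_i(s)H_k(s)\,\frac{ds}s.$$
Note that $H_{n-1}(s)$ is proportional to $w(s)$, and $H_{n+1}(s)$ to $sw(s)$.

Up to constant factors, $|s-t|$ in (2.3) can be replaced by $s+t$. This is clear outside the band $1/2\le s/t\le2$. The map $s\mapsto4s$ takes the band into its complement and changes $(s+t)w(s)a_j(s)$ by a bounded factor, which handles the band. Hence, for some $\kappa>0$ common to all pairs, $c_{il}$ is of the order
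$$\kappa\,e_{n-1}^{(il)}\,(G_{n-1,i}G_{n+1,l}+G_{n-1,l}G_{n+1,i}).$$
For $i<l$ the first product is the larger one, because $q_l/q_i$ is non-decreasing.

If $i\le k$, use $q_iH_k\le(q_ka_{k+1})^{1/2}$. If $i>k$, use $q_iH_k\le(\sigma_is)^{1/4}a_{k+1}^{1/2}$. This gives
$$G_{k,i}\lesssim L_k\quad(i\le k),\qquad G_{k,i}\lesssim(\sigma_i/\sigma_{k+1})^{1/4}\quad(i>k).$$
Integration over $[1/\sigma_n,3/\sigma_n]$ and over $[1/\sigma_{n+1},3/\sigma_{n+2}]$ shows, respectively, that $G_{n-1,n}\gtrsim1$ and $G_{n+1,n+1}\gtrsim L_{n+1}$. Comparing the largest monomials, for $i<l$,
$$e_{n-1}^{(il)}\lesssim\min(1,\sigma_n/\sigma_i)\min(1,\sigma_{n+1}/\sigma_l)\,e_{n-1}^{(n,n+1)}.$$
Consequently, $c_{il}\lesssim U_iV_l\,c_{n,n+1}$ for $i<l$, where
$$U_i=\begin{cases}L_{n-1}\sigma_n/\sigma_i,&i<n,\\(\sigma_i/\sigma_n)^{1/4},&i\ge n,\end{cases}\qquad V_l=\begin{cases}\sigma_{n+1}/\sigma_l,&l\le n+1,\\(\sigma_l/\sigma_{n+2})^{1/4}/L_{n+1},&l\ge n+2.\end{cases}$$

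Since $\sigma_{j+1}/\sigma_j=\exp(1-L_j)$, all $U_i$ and $V_l$ are bounded. Moreover, $U_i\lesssim1/L_j$ if exactly one of $i$ and $n$ is at most $j$, and $V_l\lesssim1/L_j$ if exactly one of $l$ and $n+1$ is at most $j$. For all remaining pairs, $\{i,l\}$ has the same number of elements in $\{1,\dots,j\}$ as $\{n,n+1\}$, namely $2\theta_j$. The statement now follows from
$$m_1+\dots+m_j-\theta_j\operatorname{tr}M(\Sigma)=\sum_{i<l}c_{il}\big(|\{i,l\}\cap\{1,\dots,j\}|-2\theta_j\big).\qquad□$$

When $m_1,m_2,m_3$ are compared, the other eigenvalues enter through a few functions. Let $n\ge2$ and let $\hat e_r$ be the elementary symmetric functions of $\sigma_4,\dots,\sigma_p$, with no ordering assumed. Since $p-3\ge n-1$, the number $z=\hat e_{n-2}/\hat e_{n-1}$ is well defined and positive. For $j>3$ and $r\in\{n-2,n-1\}$, put $\pi_{j,r}=\sigma_j\hat e_{r-1}^{(j)}/\hat e_r$. With sums over $j>3$, define
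$$\alpha=\sum\pi_{j,n-2}\,a_j,\qquad \gamma=\sum\pi_{j,n-1}\,a_j,\qquad \delta=\gamma-\alpha,$$
$$\eta=\sum(1-\pi_{j,n-2})\,q_j,\qquad \beta=\sum(1-\pi_{j,n-1})\,q_j,\qquad u=\gamma-\beta.$$

**LEMMA 2.3.** *Let $n\ge2$. Then*

(i) *$s\gamma(s)=z\eta(s)$, $\ \eta=\beta+1-\delta$ and $u=n-1-\sum_{j>3}q_j$;*

(ii) *$\alpha,\beta\ge0$, $\ 0<\delta\le1$, and $\alpha$ and $\delta$ are non-increasing;*

(iii) *if $s<t$ and $\rho=\min\{\alpha(s),1-\delta(s)\}$, then*
$$1-\delta(s)-\rho\le s/z,\qquad t\Big\{\rho u(t)+\tfrac13\delta(t)\big(2+u(t)\big)\Big\}\le z\{1+\alpha(s)\}.$$

*Proof.* Note that $1-\pi_{j,r}=\hat e_r^{(j)}/\hat e_r$ and $\sum_j\pi_{j,r}=r$, which gives (i). Newton's inequality $\hat e_{n-3}^{(j)}\hat e_{n-1}^{(j)}\le(\hat e_{n-2}^{(j)})^2$ is equivalent to $\pi_{j,n-2}\le\pi_{j,n-1}$. Thus $\delta$ is a convex combination of the $a_j$, and (ii) follows.

The first inequality in (iii) is trivial unless $\alpha(s)<1-\delta(s)$. In that case $\gamma(s)<1$, and $1-\delta(s)\le\eta(s)=s\gamma(s)/z<s/z$.

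For the second inequality, let functions without an argument be evaluated at $t$, so that $t/z=\eta/\gamma$. Since $u\eta=(\gamma-\beta)(\beta+1-\delta)\le\gamma^2/4+\gamma(1-\delta)$,
$$\rho\,u\eta/\gamma\le\rho(1+\alpha/4)\le\min\{1,\alpha(s)\}+\tfrac14\max\{1,\alpha(s)\}.$$
Moreover, $(2+u)+\eta=3+\alpha$ and $\delta/\gamma\le1/(1+\alpha)$, so
$$\frac{\delta(2+u)\eta}{3\gamma}\le\frac{(3+\alpha)^2}{12(1+\alpha)}\le\tfrac34\max\{1,\alpha\}\le\tfrac34\max\{1,\alpha(s)\}.$$
The two bounds add up to $1+\alpha(s)$, and (iii) is verified. □

**LEMMA 2.4.** *Let $H$ be symmetric with $\operatorname{tr}H=0$. Then $M(I_p+\varepsilon H)=M(I_p)+\varepsilon dH+o(\varepsilon)$, where*
$$d=\frac{n\{p(p-2n-1)+2\}}{p(p-1)(p+2)(p-n-1)}.$$
*In particular, $d>0$ if $p>2n$, and $d<0$ if $p\le2n$.*

*Proof.* Differentiating the normal density under the integral sign shows that the derivative equals $\frac12E[W^+\operatorname{tr}\{HW\}]$, where $W\sim W_p(I_p,n)$. By orthogonal invariance there are constants $d_0$ and $d$ such that
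$$E[W^+_{ij}W_{kl}]=d_0\delta_{ij}\delta_{kl}+d(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}),$$
where $\delta_{ij}$ is the Kronecker delta. The derivative is then $dH$.

From $\operatorname{tr}\{W^+W\}=n$ we get $d_0p+dp(p+1)=n$. Since $\operatorname{tr}W\sim\chi^2_{np}$ is independent of $W/\operatorname{tr}W$, (1.1) gives
$$d_0p^2+2dp=E[\operatorname{tr}W^+\operatorname{tr}W]=(np-2)E[\operatorname{tr}W^+]=\frac{n(np-2)}{p-n-1}.$$
These two equations determine $d$. □

## 3. Main results.

First it is shown which arrangements of $m_1,\dots,m_p$ are possible. Thereafter the equation $M(\Sigma)=A$ is studied, for $A$ with distinct eigenvalues and for spherical $A$.

### 3.1. Unimodality of the eigenvalues of $E[W^+]$.

**THEOREM 3.1.** *Let $W\sim W_p(\Sigma,n)$, $p>n+1$ and $\Sigma>0$. If $\sigma_i>\sigma_j>\sigma_k$, then*
$$m_j>\min(m_i,m_k).$$
*Thus $m_1,\dots,m_p$ is unimodal when $\sigma_1\ge\dots\ge\sigma_p$, and every eigenspace of $E[W^+]$ is the sum of at most two eigenspaces of $\Sigma$.*

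*Proof.* For $n=1$, (2.4) shows that $m_i>m_j>m_k$. Let $n\ge2$ and relabel the three eigenvalues as $\sigma_1>\sigma_2>\sigma_3$, the others being arbitrary. Put
$$\Delta(s)=(1+\sigma_1s)(1+\sigma_2s)(1+\sigma_3s)=1+b_1s+b_2s^2+b_3s^3.$$
For $\{i,k,l\}=\{1,2,3\}$, Lemma 2.1 states that
$$m_i=\frac{\hat e_{n-1}}8\iint|s-t|\,w(s)w(t)\,\sigma_ia_i(t)R_i(s)\,ds\,dt,$$
where, with all functions evaluated at $s$,
$$R_i=\beta/s+\gamma(\sigma_k+\sigma_l)+z\alpha\,\sigma_k\sigma_l+(\sigma_ka_k+\sigma_la_l)+z\,\sigma_k\sigma_l(a_k+a_l).$$
Thus $R_i$ is a combination of five expressions $f_i$, with coefficients $\beta/s,\ \gamma,\ z\alpha,\ 1,\ z$. For each of them, multiplying out gives
$$\Delta(s)\Delta(t)\,\frac{\sigma_1a_1(t)f_1-\sigma_2a_2(t)f_2}{\sigma_1-\sigma_2}=P+\sigma_3Q,$$
with $P$ and $Q$ as in the table.

| $f_i$ | $P$ | $Q$ |
|---|---|---|
| $1$ | $\Delta(s)$ | $\Delta(s)\,t$ |
| $\sigma_k+\sigma_l$ | $-\Delta(s)(b_2t+b_3t^2)$ | $\Delta(s)(1+b_1t)$ |
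| $\sigma_k\sigma_l$ | $-\Delta(s)\,b_3t$ | $-\Delta(s)\,b_3t^2$ |
| $\sigma_ka_k+\sigma_la_l$ | $(s-t)\{b_2+b_3(2s+t)\}$ | $1+b_1t+b_2st+b_3st(2s-t)$ |
| $\sigma_k\sigma_l(a_k+a_l)$ | $b_3(s-2t-b_1st-b_2s^2t-b_3s^2t^2)$ | $b_3(s-t)(s+2t+b_1st)$ |

From now on, $P$ and $Q$ denote the corresponding combinations of the five rows. Let $\bar P$ and $\bar Q$ be their integrals with respect to the symmetric measure
$$d\mu=\frac{\hat e_{n-1}}8\,|s-t|\,\frac{w(s)w(t)}{\Delta(s)\Delta(t)}\,ds\,dt.$$
The integrals converge absolutely, since $P$ and $Q$ are bounded by a multiple of $\Delta(s)\Delta(t)/\{(1+s)(1+t)\}$. As $P$ and $Q$ are symmetric in $\sigma_1,\sigma_2,\sigma_3$,
$$\frac{m_1-m_2}{\sigma_1-\sigma_2}=\bar P+\sigma_3\bar Q,\qquad\frac{m_2-m_3}{\sigma_2-\sigma_3}=\bar P+\sigma_1\bar Q.$$
If $m_2\le\min(m_1,m_3)$, these relations imply $\bar Q\le0\le\bar P$. Therefore, it is enough to show that
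$$\bar Q-z\bar P>0. \tag{3.7}$$

Put $T=Q-zP$. By Lemma 2.3 (i), $\gamma-z\beta/s=z(1-\delta)/s$. The table then yields, with all functions evaluated at $s$,
$$\begin{aligned}T(s,t)={}&\Delta(s)\big\{z(1-\delta)/s+\beta t/s+\gamma t(b_1+zb_2)+zb_3\delta t^2+z^2b_3\alpha t\big\}\\&+1+b_1t+b_2st+b_3st(2s-t)+z(s-t)(b_1b_3st-b_2)\\&+z^2b_3(2t-s+b_1st+b_2s^2t+b_3s^2t^2)-zb_3(s-t)^2.\end{aligned}$$
Let $s<t$, $r=t-s$ and $\tau=b_2/b_3=\sum_{i\le3}\sigma_i^{-1}$. The only negative term in $T(s,t)+T(t,s)$ is $-2zb_3r^2$. For the other terms use $\Delta(s)\ge1$, $\Delta(t)\ge b_3t^3$ and
$$\Delta(s)\gamma(s)b_1\ge b_1^2s\gamma(s)\ge3zb_2\eta(s),\qquad \tau/z+zb_1\ge2(\tau b_1)^{1/2}\ge6.$$
After dropping some positive terms,
$$\begin{aligned}\frac{T(s,t)+T(t,s)}{zb_3}>{}&12st+\tau t\{\gamma(s)+3\eta(s)\}+t^2\{1-\delta(t)+\delta(s)\}\\&+st^2/z+zt\{1+\alpha(s)\}-2r^2.\end{aligned} \tag{3.8}$$

The negative term will be controlled by an integration by parts in $t$, for fixed $s$. With $\rho$ as in Lemma 2.3 (iii), put
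$$\omega(t)=\rho+\delta(t)/3,\qquad \Psi(t)=r^3t\,w(t)/\Delta(t),$$
$$Z(s,t)=\omega(t)\Big\{6rs+3r^2\sum_{i\le3}a_i(t)+r^2\big(u(t)-1\big)\Big\}.$$
Logarithmic differentiation and Lemma 2.3 (i) give $2\omega\Psi'=Z\,r\,w(t)/\Delta(t)$. The function $\Psi$ vanishes at $t=s$ and at infinity, and $\omega$ is non-increasing. Hence
$$\int_s^\infty\omega\Psi'\,dt=-\int_s^\infty\omega'\Psi\,dt\ge0,\qquad\text{and so}\qquad\int_{s<t}Z\,d\mu\ge0. \tag{3.9}$$

It remains to verify that $Z$ does not exceed the right-hand side of (3.8). Since $0\le\omega\le1$, we have $6\omega rs\le12st$. Next, $ta_i(t)\le1/\sigma_i$, $\rho\le\eta(s)$ and $\delta(t)\le\gamma(s)$, so
$$3\omega r^2\sum_{i\le3}a_i(t)\le\tau t\{\gamma(s)+3\eta(s)\}.$$
Finally,
$$2+\omega\{u(t)-1\}=\{1-\delta(t)+\delta(s)\}+\{1-\delta(s)-\rho\}+\Big\{\rho u(t)+\tfrac13\delta(t)\big(2+u(t)\big)\Big\}.$$
By Lemma 2.3 (iii) and $r\le t$, this implies
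$$2r^2+\omega r^2\{u(t)-1\}\le t^2\{1-\delta(t)+\delta(s)\}+st^2/z+zt\{1+\alpha(s)\}.$$
Adding the three bounds, (3.8) gives $T(s,t)+T(t,s)>zb_3Z(s,t)$ for all $s<t$. Integrating over $s<t$ and using (3.9) establishes (3.7). □

A consequence of the theorem is that the smallest eigenvalue of $E[W^+]$ always belongs to the largest or the smallest eigenvalue of $\Sigma$.

### 3.2. Scale matrices with a prescribed $E[W^+]$.

The next theorem is a partial converse of Theorem 3.1.

**THEOREM 3.2.** *Let $p>n+1$ and let $\xi_1\le\dots\le\xi_k\ge\dots\ge\xi_p$ be positive numbers. Suppose that either*

(i) *$k=n$ and $\xi_1+\dots+\xi_n<\xi_{n+1}+\dots+\xi_p$, or*

(ii) *$k=n+1$ and $\xi_1+\dots+\xi_n>\xi_{n+1}+\dots+\xi_p$.*

*Then there exist $\sigma_1\ge\dots\ge\sigma_p>0$ such that $m_i=\xi_i$ for all $i$.*

*Proof.* By (1.2) it can be assumed that $\sum_i\xi_i=1$, and it is enough to obtain $\bar m_i=\xi_i$, where $\bar m_i=m_i/\operatorname{tr}M(\Sigma)$. For $y\in[0,K]^{p-1}$, define $\Sigma$ by $\sigma_p=1$ and $\log(\sigma_j/\sigma_{j+1})=y_j$. Put
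$$v_j(y)=\sum_{i\le j}(\xi_i-\bar m_i),$$
so that $v_0=v_p=0$. Let $\epsilon_j=1$ for $j<k$ and $\epsilon_j=-1$ for $j\ge k$.

In both cases (i) and (ii), $\epsilon_j(\xi_1+\dots+\xi_j-\theta_j)>0$ for $1\le j<p$. By Lemma 2.2, $K$ can therefore be chosen so that $\epsilon_jv_j(y)>0$ whenever $y_j=K$. The continuous map
$$y_j\mapsto\min\big\{K,\max\{0,\,y_j-\epsilon_jv_j(y)\}\big\},\qquad 1\le j<p,$$
has a fixed point by Brouwer's theorem. No coordinate of this point equals $K$. Hence, at the fixed point,
$$\epsilon_jv_j\ge0\ \text{ for all }j,\qquad v_j=0\ \text{ if }\sigma_j>\sigma_{j+1}. \tag{3.10}$$

Consider a maximal block $\sigma_i=\dots=\sigma_l$ of equal eigenvalues. Then $v_{i-1}=v_l=0$, so $\bar m_i=\dots=\bar m_l=\bar\xi$, the average of $\xi_i,\dots,\xi_l$. It remains to show that $\xi$ is constant on the block, and we may suppose $i<l$. Note that $v_i=\xi_i-\bar\xi$ and $v_{l-1}=\bar\xi-\xi_l$.

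If $l\le k$, then $\xi_i$ is the smallest value in the block, and (3.10) gives $\xi_i\ge\bar\xi$. If $i\ge k$, then $\xi_l$ is the smallest value, and (3.10) gives $\xi_l\ge\bar\xi$. If $i<k<l$, both inequalities hold and the smallest value is $\xi_i$ or $\xi_l$. In all cases the smallest value is at least the average, so the values are equal. □

Since a given spectrum can be arranged unimodally in many ways, many solutions are obtained.

**THEOREM 3.3.** *Let $p>n+1$ and let $A>0$ have distinct eigenvalues. Let $N_r$ be the number of sets $J\subset\{2,\dots,p\}$ with $r$ elements and $\sum_{j\in J}\lambda_j(A)>\frac12\operatorname{tr}A$. Then $M(\Sigma)=A$ has at least $N_n+N_{p-n}$ solutions $\Sigma>0$. In particular, with $h=\min(n,p-n)$, there are at least $\binom{p-1}{h-1}$ solutions if*
$$\lambda_1(A)+\dots+\lambda_h(A)<\tfrac12\operatorname{tr}A. \tag{3.11}$$

*Proof.* By (1.2), let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1>\dots>\lambda_p$. For $B\subset\{2,\dots,p\}$, list first the $\lambda_j$ with $j\in B$ in increasing order, then $\lambda_1$, and then the remaining ones in decreasing order. If $B$ is counted by $N_n$, this sequence satisfies Theorem 3.2 (ii). If $\{2,\dots,p\}\setminus B$ is counted by $N_{p-n}$, it satisfies Theorem 3.2 (i). The two families of sets are disjoint, since $|B|=n$ in the first and $|B|=n-1$ in the second.

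Permuting back, each such $B$ gives a diagonal solution $\Sigma$. Its eigenvalues are distinct because those of $A$ are. Thus $B=\{j:\sigma_j>\sigma_1\}$, and different sets give different solutions. Under (3.11) every $J$ with $p-h$ elements is counted, so $N_{p-h}=\binom{p-1}{h-1}$. □

The question raised in the introduction can now be answered.

**THEOREM 3.4.** *Let $p>n+1$ and $\mathcal C=\{A>0:\lambda_1(A)<\frac12\operatorname{tr}A\}$. Then*

(i) *$M(\Sigma)\in\mathcal C$ for every $\Sigma>0$;*

(ii) *if $n=1$, $M$ is a bijection from the positive definite matrices onto $\mathcal C$;*

(iii) *if $n\ge2$, $M$ is not one-to-one.*

*Proof.* By Lemma 2.1, $\frac12\operatorname{tr}M(\Sigma)-m_i$ is the sum of all $c_{jl}$ with $j<l$ and $j,l\ne i$. It is positive, and (i) follows.

Let $n=1$. Theorem 3.2 (i) shows that every $A\in\mathcal C$ is attained. By (2.4), $\Sigma$ and $M(\Sigma)$ have the same eigenspaces, so two matrices with the same mean can be taken to be diagonal. Consider $\varphi=\log\operatorname{tr}M(\Sigma)$ as a function of $x_i=\log\sigma_i$. From (2.4),
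$$\frac{\partial\varphi}{\partial x_i}=-\frac{m_i}{\operatorname{tr}M(\Sigma)},\qquad \varphi_{ij}=\frac{\partial^2\varphi}{\partial x_i\partial x_j}=\tfrac14\operatorname{Cov}\{q_i(s),q_j(s)\},\quad i\ne j,$$
where $s$ has a density proportional to $w$. The covariances are positive, since all $q_i$ are strictly increasing. By homogeneity the rows of the Hessian sum to zero, so its quadratic form at $y$ equals $-\sum_{i<j}\varphi_{ij}(y_i-y_j)^2$. Hence two points with the same gradient differ by a multiple of $(1,\dots,1)'$. The two matrices are then proportional, and by (1.2) equal. This proves (ii).

Let $n\ge2$, so that $h\ge2$. If $p\ne2n$, then (3.11) holds for all $A$ close to $I_p$, and Theorem 3.3 gives at least $p-1$ solutions when $A$ has distinct eigenvalues. If $p=2n$, let $A$ have $p-1$ distinct eigenvalues close to $1$ and one close to $0$. Then $J=\{2,\dots,n+1\}$ is counted by $N_n=N_{p-n}$, and there are at least two solutions. □

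The lack of uniqueness is not confined to badly conditioned scale matrices.

**COROLLARY 3.5.** *Let $p>n+1$, $p\ne2n$ and $h=\min(n,p-n)$. For Lebesgue almost every $\Sigma_0>0$ with $\lambda_1(\Sigma_0)/\lambda_p(\Sigma_0)<(p-h)/h$, the equation $M(\Sigma)=M(\Sigma_0)$ has at least $\binom{p-1}{h-1}$ solutions.*

*Proof.* Let $\sigma_i\ge\sigma_l$ and $j\ne i,l$. The ratios $e_{n-1}^{(ij)}/e_{n-1}^{(lj)}$ and $a_i(t)/a_l(t)$ both lie in $[\sigma_l/\sigma_i,1]$. By Lemma 2.1, $c_{ij}/c_{lj}$, and hence $m_i/m_l$, lies in $[\sigma_l/\sigma_i,\sigma_i/\sigma_l]$. Thus the condition number of $A=M(\Sigma_0)$ is at most that of $\Sigma_0$, which implies (3.11).

If an analytic function $m_i-m_l$, $i\ne l$, vanished identically, then by symmetry all $m_i$ would always be equal. This contradicts Lemma 2.2 for $j=p-1$. Therefore $A$ has distinct eigenvalues for almost every $\Sigma_0$, and Theorem 3.3 applies. □

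### 3.3. Scale matrices with a spherical $E[W^+]$.

**THEOREM 3.6.** *Let $p>n+1$ and $h=\min(n,p-n)$.*

(i) *If $M(\Sigma)$ is a multiple of $I_p$, then $\Sigma$ has at most two distinct eigenvalues.*

(ii) *For every $k\in\{1,\dots,h-1\}$ there is a $\Sigma>0$ with two distinct eigenvalues, of multiplicities $k$ and $p-k$, such that $M(\Sigma)=M(I_p)$. The eigenvalue of multiplicity $k$ can be taken to be the larger one if $p>2n$, and the smaller one if $p\le2n$.*

*Proof.* Statement (i) is contained in Theorem 3.1. For (ii), put $j=k$ if $p>2n$, and $j=p-k$ otherwise. For $\Sigma_r=\operatorname{diag}(rI_j,I_{p-j})$, $r>1$, consider
$$\psi(r)=\frac{m_1+\dots+m_j}{\operatorname{tr}M(\Sigma_r)}-\frac jp=\frac{j(p-j)(m_1-m_p)}{p\operatorname{tr}M(\Sigma_r)}.$$
By (1.2) and Lemma 2.4, $\psi(r)$ has the sign of $d$ for $r$ close to $1$. By Lemma 2.2, $\psi(r)\to\theta_j-j/p$ as $r\to\infty$.

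If $p>2n$, then $d>0$ and $j<n$, so the limit is negative. If $p\le2n$, then $d<0$ and $j>n$, so the limit is positive. In both cases $\psi(r)=0$ for some $r>1$. Then $M(\Sigma_r)$ is spherical, and a multiple of $\Sigma_r$ has the mean (1.1). □

Note that by (1.2) all rotations of the matrices in (ii) also have the mean (1.1). For $n\ge2$ this mean is therefore shared by infinitely many scale matrices.

The smallest case can be calculated directly. Let $n=2$, $p=4$ and $\Sigma=\operatorname{diag}(r,1,1,1)$. Taking the trace in [3, (3.12)] gives $\operatorname{tr}M(\Sigma)=E[\operatorname{tr}\{(L\Sigma L')^{-1}\}]$, where $L$: $2\times4$ is uniformly distributed subject to $LL'=I_2$. The eigenvalues of $L\Sigma L'$ are $1$ and $1+(r-1)b$, with $b$ uniform on $(0,1)$. Hence
$$\operatorname{tr}M(\Sigma)=1+\frac{\log r}{r-1},\qquad m_1=-r\frac{d}{dr}\operatorname{tr}M(\Sigma)=\frac{r\log r-r+1}{(r-1)^2}.$$
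The mean is spherical when $(3r+1)\log r=(r-1)(r+3)$. Besides $r=1$, this equation has the root $r\approx0.223$, for which $E[W^+]\approx0.73\,I_4$.

The numbers in Theorem 3.3 and Corollary 3.5 are lower bounds. For $n\ge2$, neither the exact number of solutions nor the exact range of $M$ has been determined here.

## REFERENCES

[1] T. Bodnar and N. Parolya. Reviving pseudo-inverses: Asymptotic properties of large dimensional Moore-Penrose and ridge-type inverses with applications. arXiv:2403.15792, 2024.

[2] R.D. Cook and L. Forzani. On the mean and variance of the generalized inverse of a singular Wishart matrix. *Electron. J. Stat.*, 5:146–158, 2011.

[3] S. Imori and D. von Rosen. On the mean and dispersion of the Moore-Penrose generalized inverse of a Wishart matrix. *Electron. J. Linear Algebra*, 36:124–133, 2020.

[4] T.L. Marzetta, G.H. Tucci, and S.H. Simon. A random matrix-theoretic approach to handling singular covariance estimates. arXiv:1010.0601, 2010.

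[5] R.J. Muirhead. *Aspects of Multivariate Statistical Theory.* Wiley, New York, 1982.

[6] C. Recher, M. Kieburg, T. Guhr, and M.R. Zirnbauer. Supersymmetry approach to Wishart correlation matrices: Exact results. arXiv:1012.1234, 2010.
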